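# Topology Forging in Radial Dynamical Systems with Non-Communicating Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that learn a radial dynamical network from corrupt data streams rely on the corruption leaving a trace in the data. We ask whether it must, and how long the trace can take to appear. Each sensor of a Gaussian radial system sees the last $L$ samples of its own node and may process them arbitrarily. The sensors neither communicate nor share a random key. We show that they can imitate perfect measurements of a weakly coupled radial system with any prescribed topology. If their memory grows like $\log t$, the entire infinite record can be made arbitrarily close in total variation to a clean record of one fixed false system. For every true tree and all but an exponentially small fraction of false trees, logarithmic memory is also necessary: the longest record that can be forged has length $e^{\Theta(L)}$. This length is $\Theta(L)$ for linear sensors, and at most polynomial in $L$ if a single sensor is honest.

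## I. Introduction

Power distribution grids, thermal networks and consensus systems are often modeled as trees of linear agents with bi-directional couplings. When experiments are not possible, the tree has to be inferred from recorded time series. With perfect measurements, the inverse power spectrum gives the moral graph [2], and graph separation then gives the tree [3].

Imperfect measurements create spurious links [4]. Subramanian, Deka, Talukdar, Lamperski and Salapaka [1] showed that in a radial system these links betray the corrupt nodes, which can then be located and set aside. Their description of corruption lets a stream be an arbitrary randomized function of its own node's signal. Their guarantees concern well-separated corrupt nodes whose effect on the spectrum is that of a filter and additive noise. Identifiability results for noisy Gaussian graphical models [5], [6] also assume additive noise. The general description therefore leaves a question open. Can purely local corruption produce data that look like *perfect* measurements of a *different* tree?

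Undetectable attacks have been studied for an adversary who coordinates changes to grid data [7], replays old data [8], or injects signals into a control loop [9]. A topology can also be concealed by changing the feedback law [10]. In our setting the plant is untouched, and any dependence between two reported streams must be derived from the dependence between the true signals. This is a problem of non-interactive simulation [11], [12]. The sample bounds in [13], [14] concern one output pair from a finite alphabet. A sensor of finite memory must instead keep pace with its input indefinitely. We know of no earlier result relating sensor memory to the time for which a false topology can be maintained.

*Our contribution:* We prove that sensors with memory $O(\log(t/\varepsilon))$ at time $t$ can forge any tree forever, with total error $\varepsilon$ (Theorem 1). The false couplings must be weak, but they do not depend on $\varepsilon$ or on the record length. We prove a matching converse under a rank condition that holds for almost all false trees (Theorem 2). Finally, we show that one honest sensor exposes every Gaussian forgery outside the spectral model of [1] within polynomially many samples (Theorem 3).

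The construction draws on random coding [17], the Gaussian polynomial fields of spin glass theory [18], and moment comparison through Hermite expansions [19]. Its main step is a local correction that makes the error exponentially small. The converse combines rank constraints of trek-separation type [16] with the data processing principle for singular values of Kang and Ulukus [15].

Section II gives preliminaries and Section III describes the sensors. Section IV constructs the forgery. Section V treats detection and states the main result. Section VI gives an example and Section VII concludes.

### Notation

The spectrum of $x$ is $\Phi(z)=\sum_\tau \mathbb E[x[t+\tau]x[t]^T]z^{-\tau}$, and $M^*(z)=M(z^{-1})^T$. Ranks of rational matrices are taken over $\mathbb R(z)$. A *window* is an interval of time instants. The orthonormal Hermite polynomials for the standard Gaussian measure are $\varphi_\alpha$, where $\alpha$ is a multi-index. Total variation distance takes values in $[0,1]$. Positive constants $c,C$ may change from line to line. They depend on the true and false systems, but not on $L$, $n$, $\varepsilon$ or the sensors.

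## II. Preliminaries

### A. Generative Model

As in [1], the agents $i\in V=\{1,\dots,N\}$ obey

$$S_i(z)x_i=\sum_{j\ne i}b_{ij}x_j+w_i. \tag{1}$$

The system is *radial* with topology $T$ if $T$ is a tree and $b_{ij}\neq0$ exactly when $i-j$ is an edge of $T$. With $S=\operatorname{diag}(S_i)$ and $B=(b_{ij})$,

$$\Phi^{-1}=(S-B)^*\Phi_w^{-1}(S-B). \tag{2}$$

**Assumption 1.** The $w_i$ are independent, zero-mean, stationary Gaussian processes. The matrices $S-B$ and $\Phi_w$ are real rational, and are finite and invertible on the unit circle. No entry $\Phi_{ij}$ vanishes identically.

The last condition holds, for instance, if $S(1)-B$ is a nonsingular M-matrix, since $\Phi(1)$ then has positive entries. It is needed because independent streams remain independent under local corruption. The true system satisfies Assumption 1 throughout.

Call a zero-mean stationary Gaussian process *regular* if its spectrum is rational, and is finite and positive definite on the unit circle. Its covariances decay exponentially. Its covariance matrices on windows lie between $cI$ and $CI$. The true process $x$ is regular. The process to be imitated, called the *decoy*, is a regular process $x'$ with spectrum $\Psi$. Its peak coherence is

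$$\operatorname{coh}(\Psi)=\max_{i\ne j}\ \max_{|z|=1}\frac{|\Psi_{ij}|}{\sqrt{\Psi_{ii}\Psi_{jj}}}.$$

**Definition 1 (Radial decoys).** Fix a tree $T'$ on $V$ and any coupling matrix $B'$ with that topology. Fix nonconstant real polynomials $S_i'$ with zeros in the open unit disc, and rational noise spectra $\Phi_{w_i'}$ that are finite and positive on the circle. Let $\Psi_\eta$ be the spectrum of (1) with these agents and couplings $\eta B'$.

For small $\eta>0$ this system is stable and regular. Also $\operatorname{coh}(\Psi_\eta)\to0$ as $\eta\to0$.

### B. Graphical Representation

For $\mathcal A\subset V$, let $\nu_T(\mathcal A)$ be the largest number of vertex-disjoint edges of $T$ joining $\mathcal A$ to its complement.

**Definition 2 (Crossing).** The tree $T'$ *crosses* $T$ if $\nu_{T'}(\mathcal A)>2\nu_T(\mathcal A)$ for some $\mathcal A$.

**Proposition 1.** *If $T'$ crosses $T$, then for all sufficiently small $\eta>0$ the spectrum $\Psi=\Psi_\eta$ satisfies*

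$$\operatorname{rank}\Psi_{\mathcal{AB}}>\operatorname{rank}\Phi_{\mathcal{AB}}\quad\text{for some disjoint }\mathcal A,\mathcal B\subset V. \tag{3}$$

*For every $T$, the fraction of labeled trees that do not cross $T$ is at most $N^3(3/4+2/N)^{N-2}$.*

*Proof.* Take $\mathcal A$ from Definition 2 and put $\mathcal B=V\setminus\mathcal A$. By block inversion, $\Phi_{\mathcal{AB}}$ and $(\Phi^{-1})_{\mathcal{AB}}$ have equal rank, and likewise for $\Psi$. By (2), $(\Phi^{-1})_{\mathcal{AB}}$ is a sum of two products, one containing $B_{\mathcal{AB}}$ and the other $B_{\mathcal{BA}}^T$. Its rank is therefore at most $2\nu_T(\mathcal A)$.

For $i\neq j$, the coefficient of $-\eta$ in $(\Psi_\eta^{-1})_{ij}$ is

$$(S_i')^*b_{ij}'/\Phi_{w_i'}+S_j'b_{ji}'/\Phi_{w_j'}.$$

It vanishes off the edges of $T'$. If it vanished identically on an edge, the nonconstant polynomial $S_i'S_j'$ would be real on the circle, which is impossible. Consider the minor indexed by the endpoints of $\nu=\nu_{T'}(\mathcal A)$ disjoint edges across the cut. A forest has at most one perfect matching, so the coefficient of $\eta^\nu$ in this minor is a single nonzero product. This proves (3).

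For the count, delete a centroid of $T$. Some union $\mathcal A$ of the remaining components satisfies $N/4\le|\mathcal A|\le N/2$, and $\nu_T(\mathcal A)=1$. If $T'$ does not cross $T$, König's theorem gives two vertices that cover all edges of $T'$ across this cut. Root $T'$ at one of them. The other has at most $N$ possible parents, and each remaining vertex has at most $3N/4+2$. Sum over the at most $N^2$ covers and divide by $N^{N-2}$. ∎

### C. Gaussian Correlations

We use three standard facts. The first two can be found in [20].

**(G1)** Let $X,Y$ be jointly Gaussian, with nonzero canonical correlations $\rho_1,\dots,\rho_d$ and corresponding canonical variables $U(X),U'(Y)$. For square-integrable $F$,

$$\mathbb E[F(X)\mid Y]=\sum_{\alpha\in\mathbb N^d}\rho^\alpha\,\mathbb E[F\varphi_\alpha(U)]\,\varphi_\alpha(U').$$

In particular, the correlation between a function of $X$ and a function of $Y$ is at most $\max_j\rho_j$.

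**(G2)** We have $\|\varphi_\alpha\|_4\le3^{|\alpha|/2}$. For $w\in\mathbb R^d$ and $0<t<1$,

$$\sum_\alpha t^{|\alpha|}\varphi_\alpha(w)^2=(1-t^2)^{-d/2}e^{t|w|^2/(1+t)}.$$

**(G3)** For positive definite $\Sigma,\Sigma'$, the total variation distance between $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\Sigma')$ is within absolute constant factors of $\min\{1,\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F\}$ [21].

**Lemma 1.** *Consider a regular process with spectrum $\Theta$, disjoint sets $\mathcal A,\mathcal B$, and $r=\operatorname{rank}\Theta_{\mathcal{AB}}$. There are $\sigma,\bar\rho\in(0,1)$ such that the following hold for the samples of $\mathcal A$ and $\mathcal B$ in a window of length $\ell$.*

*(a) Their cross-covariance has rank at most $r\ell+C$.*

*(b) If $\ell\geq C$, at least $(r-\frac14)\ell$ of its singular values, and as many canonical correlations, are at least $\sigma$.*

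*(c) All canonical correlations are at most $\bar\rho$.*

*Moreover, the canonical correlations between two windows of the whole process at distance $g$ are at most $Ce^{-cg}$.*

*Proof.* (a) Choose a basis of the left kernel of $\Theta_{\mathcal{AB}}$ consisting of polynomial vectors of degree at most $q$. Their shifts give $(|\mathcal A|-r)(\ell-q)$ independent vectors in the left kernel of the cross-covariance.

(b) Choose an $r\times r$ submatrix $E(z)$ with $\det E\not\equiv0$. By the block Avram–Parter theorem [22], the empirical singular value distributions of its Toeplitz sections converge weakly to that of $E(z)$ with $z$ uniform on the circle. This limit has no atom at zero, which gives the claim for singular values. Whitening changes them by bounded factors.

(c) The difference of unit-variance linear functions of the two groups has variance at least $c$.

For the last claim, the norm of the cross-covariance is at most the sum of the norms of the covariances at lags of size at least $g$. ∎

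## III. Uncertainty Description

### A. Sensors with Finite Memory

Let $\zeta_i[t]$ be uniform random variables, independent over $i$ and $t$ and independent of $x$. Sensors have *memory $L_t$ at time $t$* if

$$u_i[t]=g_{i,t}\big(x_i[t-L_t],\dots,x_i[t];\ \zeta_i[t-L_t],\dots,\zeta_i[t]\big) \tag{4}$$

for deterministic measurable functions $g_{i,t}$. They have *memory $L$* if $L_t=L\ge1$ for all $t$. This is the general perturbation model of [1], with the time stamp included in the auxiliary process. The functions may be designed using $\Phi$ and $\Psi$. Recording starts at $t=1$, when the system and sensors are already running.

Sensors are *linear* if $u_i[t]$ is a deterministic linear combination of the samples in its window, plus private noise forming a zero-mean Gaussian process. Sensor $i$ is *honest* if $u_i=x_i$.

The delays, packet drops and noisy filters analyzed in [1] produce spectra of the form

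$$H\Phi H^*+D,\qquad H,D\text{ diagonal}. \tag{5}$$

No such spectrum satisfies (3).

### B. Undetectability

Let $\mathrm{TV}_n$ be the total variation distance between the laws of $(u[1],\dots,u[n])$ and $(x'[1],\dots,x'[n])$, where $n\le\infty$. Any test between these laws has error probabilities summing to at least $1-\mathrm{TV}_n$. This includes tests that know the functions $g_{i,t}$, so the sensors cannot succeed by agreeing on a false record in advance.

**Definition 3 (Horizon).** The *horizon* $n^*(L)$ is the supremum of the $n$ for which some sensors of memory $L$ achieve $\mathrm{TV}_n\le1/2$.

## IV. Topology Forging

### A. Extracting and Diluting Correlation

The sensors first give each pair of nodes a source of correlation that is independent of those of all other pairs.

**Lemma 2.** *There are an integer $P$ and $\rho_0\in(0,1)$ with the following property. Divide time into frames of length $P$. In each frame, sensor $i$ can form standard Gaussian variables $y_{ij}$, $j\ne i$, that are linear in its samples from that frame and in private Gaussian noise. Each pair $(y_{ij},y_{ji})$ has correlation $\rho_0$. These pairs are independent over frames and over $\{i,j\}$.*

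*Proof.* Apply to every stream the same nonzero causal FIR filter, chosen to clear the denominators of $\Phi$. The filtered process has zero covariance beyond some lag $q$. Since $\Phi_{ij}\not\equiv0$, its components $i$ and $j$ are correlated at some lag of size at most $q$.

Give each pair $\{i,j\}$ a slot in which to take two such samples. Make the slots long enough to contain the filter inputs and to keep samples from different slots more than $q$ apart. Samples from different slots are then independent. Sign changes, private noise and rescaling give a common correlation $\rho_0$. A frame consists of one slot for each pair. ∎

Lemma 2 gives one pair every $P$ steps, whereas a forgery needs one at every step. The next lemma closes this gap. Its proof is in the appendix.

**Lemma 3.** *For $\rho\in(0,1)$ and an integer $M\ge1$, there are $\delta,c,m_0>0$ such that the following holds for all $m\ge m_0$. Two parties hold the two sides of $2m$ independent pairs of uniform signs with correlation $\rho$. Using only private randomness, they can produce $Mm$ pairs whose joint law is within $e^{-cm}$ in total variation of independent standard Gaussian pairs with correlation $\delta$.*

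From now on, $\delta$ is the value obtained for $\rho=\frac2\pi\arcsin\rho_0$ and $M=4P$. Adding private noise and rescaling lowers $\delta$, so we may assume $\delta\le\rho_0$. Put $\delta_0=\delta/N$. This constant depends only on the true system.

### B. Dilute and Filter Algorithm

Suppose $\operatorname{coh}(\Psi)\le\delta_0$. Choose real rational spectral factors $f_jf_j^*=\Psi_{jj}$, and for $i<j$ set

$$F_{ji}=\frac{f_j}{\sqrt N},\qquad F_{ij}=\frac{\sqrt N\,\Psi_{ij}}{\delta f_j^*}. \tag{6}$$

For all $i\ne j$ we then have $\delta F_{ij}F_{ji}^*=\Psi_{ij}$ and $|F_{ij}|^2\le\Psi_{ii}/N$ on the circle. Let $F_{ii}$ be a spectral factor of the positive function $\Psi_{ii}-\sum_{j\ne i}|F_{ij}|^2$. All these filters have exponentially decaying two-sided impulse responses $F_{ij}[\tau]$.

Given $\varepsilon\in(0,\frac12]$ and a large constant $C_1$, put

$$m_k=\lceil C_1\log((k+4)/\varepsilon)\rceil,\qquad k\ge-2.$$

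Let $I_{-2},I_{-1},\dots$ be consecutive windows with $|I_k|=2Pm_k$, where $I_1$ starts at time $1$. Since $m_{k+2}\le2m_k$, we have $|I_{k+2}|\le Mm_k$.

**Algorithm 1** (run by sensor $i$, for $k=-2,-1,\dots$).

1. For each $j\ne i$, take the signs of the $2m_k$ variables $y_{ij}$ formed during $I_k$.
2. Apply sensor $i$'s side of Lemma 3 to these signs. Label the first $|I_{k+2}|$ outputs $\xi_{ij}[s]$, $s\in I_{k+2}$.
3. Draw private independent standard Gaussian variables $\xi_{ii}[s]$, $s\in I_{k+2}$.
4. If $k\ge1$, report at each $t\in I_k$
$$u_i[t]=\sum_{j}\sum_{|\tau|\le m_{k-1}}F_{ij}[\tau]\,\xi_{ij}[t-\tau]. \tag{7}$$

**Theorem 1.** *Let $\Psi$ be regular with $\operatorname{coh}(\Psi)\le\delta_0$.*

*(a) For every $\varepsilon\in(0,\frac12]$, Algorithm 1 has memory $L_t\le C\log(t/\varepsilon)$ and achieves $\mathrm{TV}_\infty\le\varepsilon$.*

*(b) For every $n$, linear sensors of memory $(P+1)n$ achieve $\mathrm{TV}_n=0$.*

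*Proof.* (a) The variables in (7) have labels in $I_{k-1}\cup I_k\cup I_{k+1}$. They were computed during $I_{k-3}\cup I_{k-2}\cup I_{k-1}$. The sensors are thus causal, and since $k\le t$ their memory is at most $8Pm_k\le C\log(t/\varepsilon)$.

Replace the $\xi_{ij}$ by the ideal Gaussian pairs of Lemma 3. Different applications of that lemma are independent, so the cost in total variation is at most

$$N^2\sum_{k\ge-2}e^{-cm_k}\le N^2\sum_{j\ge2}(\varepsilon/j)^{cC_1}\le\varepsilon/2$$

when $C_1$ is large.

Extend the ideal variables to all times. If the sum in (7) were not truncated, (6) would give exactly the law of $x'$. Let $\mathbf F$ and $\widetilde{\mathbf F}$ be the untruncated and truncated linear maps, with outputs restricted to $t\ge1$. The map $\mathbf F$ is bounded on $\ell^2$, and

$$\|\mathbf F-\widetilde{\mathbf F}\|_F^2\le C\sum_{k\ge1}m_ke^{-cm_{k-1}}.$$

Increasing $C_1$ makes the right side at most any prescribed multiple of $\varepsilon^2$. The input covariance has operator norm at most $2$. Hence the two output covariances differ by at most $C\|\mathbf F-\widetilde{\mathbf F}\|_F$ in Frobenius norm.

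The covariance of $x'$ is at least $cI$, so (G3) bounds the cost of truncation by $\varepsilon/2$ on every finite record. The distance between the laws of the infinite records is the supremum of these finite distances.

(b) The $n$ frames before time $1$ give $n$ exact Gaussian pairs for each $\{i,j\}$. Lower their correlation to $\delta$ and collect them in vectors $\xi_{ij}\in\mathbb R^n$. Let $\Sigma_{ij}$ be the $n\times n$ covariance blocks of the decoy record. Cauchy–Schwarz gives $\|\Sigma_{ii}^{-1/2}\Sigma_{ij}\Sigma_{jj}^{-1/2}\|\le\delta_0$. For $i<j$ use

$$F_{ji}=\Sigma_{jj}^{1/2}/\sqrt N,\qquad F_{ij}=\sqrt N\,\delta^{-1}\Sigma_{ij}\Sigma_{jj}^{-1/2}.$$

Then $\delta F_{ij}F_{ji}^T=\Sigma_{ij}$ and $F_{ij}F_{ij}^T\preceq\Sigma_{ii}/N$ for all $i\neq j$. Sensor $i$ reports $\sum_{j\ne i}F_{ij}\xi_{ij}$ plus private Gaussian noise that supplies the rest of $\Sigma_{ii}$. ∎

**Remark 1.** Some restriction on the coherence is necessary. The maximal correlation of two Gaussian streams equals their peak coherence. It cannot increase under local processing or under limits in total variation [11], [12]. Our $\delta_0$ is far below this obstruction and has not been optimized.

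## V. Corruption Detection

### A. From One Window to a Long Record

**Lemma 4.** *Let the sensors have memory $L$, and let $\ell\ge2L$. If the laws of $u$ and $x'$ are at distance at least $\gamma$ on every recorded window of length $\ell$, then*

$$\mathrm{TV}_n\ge1-\frac{C\ell}{\gamma^2n}.$$

*Proof.* We may assume $n\ge\ell$. Take $J=\lfloor n/\ell\rfloor$ consecutive windows. In each, choose an event whose probability is larger under $u$ than under $x'$ by at least $\gamma$. Count the events that occur. The means of this count under the two laws differ by at least $\gamma J$.

Events in windows $j,j'$ with $|j-j'|\ge2$ use disjoint private variables, and use windows of $x$ at distance at least $|j-j'|$. By (G1) and Lemma 1, their covariance is at most $Ce^{-c|j-j'|}$. The same holds under $x'$. Both variances are therefore at most $CJ$. Threshold the count midway between its means and apply Chebyshev's inequality. ∎

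### B. Detection without Honest Sensors

Nonlinear sensors can raise the rank of a cross-covariance. The rank nevertheless limits how many nonlinear features can be appreciably correlated across a cut.

**Theorem 2.** *Let $\Psi$ be regular and satisfy (3). All sensors of memory $L$ satisfy*

$$\mathrm{TV}_n\ge1-e^{CL}/n.$$

*Linear sensors satisfy $\mathrm{TV}_n\ge1-CL/n$.*

*Proof.* Put $r=\operatorname{rank}\Phi_{\mathcal{AB}}$. Let $w=C_0L$ with $C_0$ a large integer, and fix a window of length $4w$. The outputs there depend on $x$ in a window of length $4w+L$. By Lemma 1, the true samples of $\mathcal A$ and $\mathcal B$ in this longer window have at most $d=(4r+1)w$ nonzero canonical correlations, each at most $\bar\rho$. In the shorter window the decoy has at least $d'=(4r+3)w$ canonical correlations, and as many singular values of its cross-covariance, that are at least $\sigma$.

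For linear sensors, the output is Gaussian and its cross-covariance has rank at most $d<d'$. The two covariance matrices therefore differ by at least $\sigma$ in operator norm. By (G3) the laws are at distance at least $c$; if the output covariance is singular, the distance is $1$. Lemma 4 gives the second claim.

Now consider general sensors. Let $U,U'\in\mathbb R^{d'}$ be the leading canonical variables of the decoy, regarded as fixed linear functions of the observed data at $\mathcal A$ and $\mathcal B$. Put $k=\lambda d'$, where the integer $\lambda\ge1$ is chosen below. The number $K$ of indices $\alpha\in\mathbb N^{d'}$ with $|\alpha|\le k$ satisfies

$$(1+\lambda)^{d'}\le K=\binom{d'+k}{d'}\le4^k.$$

Set $\Lambda=8(12/\sigma)^k$ and $\tilde\varphi_\alpha=\varphi_\alpha\mathbf 1\{|\varphi_\alpha|\le\Lambda\}$. Let $\mathsf M$ and $\mathsf M'$ be the $K\times K$ matrices with entries $\mathbb E[\tilde\varphi_\alpha(U)\tilde\varphi_\beta(U')]$ under $u$ and $x'$, respectively.

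Without truncation, $\mathsf M'$ would be diagonal with entries at least $\sigma^k$. By (G2), $\|\varphi_\alpha-\tilde\varphi_\alpha\|_2\le3^k/\Lambda$. Its smallest singular value thus satisfies

$$s_{\min}(\mathsf M')\ge\sigma^k-2K3^k/\Lambda\ge\tfrac34\sigma^k. \tag{8}$$

Under $u$, averaging over the private variables gives

$$\mathsf M_{\alpha\beta}=\mathbb E[F_\alpha(x_{\mathcal A})G_\beta(x_{\mathcal B})],\qquad |F_\alpha|,|G_\beta|\le\Lambda.$$

Expand this by (G1) in the canonical variables of the true process. The terms of degree at most $D$ form a matrix of rank at most $\binom{d+D}{d}$. The remainder has operator norm at most $K\Lambda^2\bar\rho^D$. This is at most $\sigma^k/4$ if $D=C_2k$, where the integer $C_2$ depends only on $\sigma$ and $\bar\rho$.

Now choose $\lambda$ so large that

$$[e(1+3C_2\lambda)]^{4r+1}<(1+\lambda)^{4r+3}.$$

Since $d'\le3d$, this gives $\binom{d+D}{d}\le[e(1+D/d)]^d<K$. Hence $s_{\min}(\mathsf M)\le\sigma^k/4$.

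By (8), some entries of $\mathsf M$ and $\mathsf M'$ differ by at least $\sigma^k/(2K)$. The corresponding function of the data is bounded by $\Lambda^2$, and $k=O(L)$. The two laws on the window are therefore at distance at least $e^{-CL}$. Apply Lemma 4. ∎

### C. Detection with One Honest Sensor

The next result needs no rank condition. If one sensor is honest, a record that passes for a regular Gaussian process for long enough must obey the spectral model (5).

**Theorem 3.** *Suppose sensor $o$ is honest and the regular spectrum $\Psi$ is not of the form (5). If the other sensors have memory $L$, then*

$$\mathrm{TV}_n\ge1-CL^{C}/n.$$

*The power of $L$ can be taken to be $1$ if no $\Phi_{ao}$ has a zero on the unit circle.*

*Proof.* We bound the distance on a window of length $O(L)$ from below and apply Lemma 4. If $\Psi_{oo}\ne\Phi_{oo}$, a window of bounded length gives a constant distance. Assume therefore that $x_o$ and $x_o'$ have the same law. Put $h_a=\Psi_{ao}/\Phi_{ao}$ for each $a\in V$. Integrals below are averages over the unit circle.

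*Case 1: some $h_a$ has a pole on the circle.* Then $h_a\notin L^2$. By the Riesz representation theorem, the ratio

$$\Big|\int\Psi_{ao}b^*\Big|\Big/\|\Phi_{ao}b^*\|_2$$

is unbounded over real two-sided FIR filters $b$. Let $Y$ be the result of applying $b$ to stream $o$ at time $t$. Under $u$,

$$|\mathbb E[e^{\mathrm iu_a[t]}Y]|\le\|\mathbb E[Y\mid x_a]\|_2\le C\|\Phi_{ao}b^*\|_2.$$

Under $x'$, the corresponding modulus equals $e^{-\operatorname{Var}(x_a'[t])/2}|\int\Psi_{ao}b^*|$. For a suitable fixed $b$, the expectations differ by a positive constant. By Cauchy–Schwarz they differ by at most $2\sqrt\gamma\,\|Y\|_2$, where $\gamma$ is the distance on a bounded window containing these samples. Thus $\gamma\ge c$.

*Case 2: all $h_a$ are bounded on the circle.* Since (5) fails, there are $i\ne j$ and a lag $\tau$ such that

$$\operatorname{Cov}(x_i'[t_i],x_j'[t_j])\ne\operatorname{Cov}(v_i,v_j), \tag{9}$$

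where $t_i=t+\tau$, $t_j=t$ and $v_a=(h_ax_a)[t_a]$. Take $g=\max(L,g_0)$ with $g_0\geq|\tau|$ a large constant. Put $W_0=[t-2g,t+2g]$ and $W=[t-3g,t+3g]$. Let $\gamma$ be the distance between the two laws on $W$.

Let $q$ be the largest order of a zero of any $\Phi_{ao}$ on the circle, with $q=0$ if there is none. We claim that all $|W_0|$ canonical correlations between $x_a$ on $W_0$ and $x_o$ on $W$ are at least $\beta=cg^{-q}$.

Indeed, a filter $b$ supported on $W_0$ satisfies $|b|^2\le|W_0|\|b\|_2^2$ on the circle. At least half its energy therefore lies outside arcs of length $c/g$ around the zeros. It follows that

$$\int|b|^2|\Phi_{ao}|^2/\Phi_{oo}\ge cg^{-2q}\|b\|_2^2.$$

The left side is the variance of the regression of $bx_a$ on all of $x_o$. Restricting the regression to $W$ changes its norm by at most $Ce^{-cg}\|b\|_2$. This proves the claim when $g_0$ is large.

For $a\in\{i,j\}$, obtain $\tilde v_a$ from $v_a$ by truncating $h_a$ to lags of size at most $g$. Define

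$$F_a=\mathbb E[e^{\mathrm iu_a[t_a]}\mid x_a],\qquad G_a=c_ae^{\mathrm i\tilde v_a},\qquad c_a=e^{(\operatorname{Var}v_a-\operatorname{Var}x_a'[t_a])/2}.$$

Both $F_a$ and $G_a$ are bounded functions of $x_a$ on $W_0$.

By the choice of $h_a$, the variables $v_a$ and $x_a'[t_a]$ have the same linear regression on stream $o$ in $W$. Hence $c_ae^{\mathrm iv_a}$ and $e^{\mathrm ix_a'[t_a]}$ have the same conditional expectation, as functions of those samples. The conditional expectation of $e^{\mathrm iu_a[t_a]}$ differs from this function by at most $2\gamma$ in $L^1$ and by at most $2$ pointwise. Therefore

$$\big\|\mathbb E[F_a-G_a\mid x_o\text{ on }W]\big\|_2\le2\sqrt\gamma+Ce^{-cg}.$$

By (G1) and the claim, the part of $F_a-G_a$ of Hermite degree at most $k$ has norm at most $\beta^{-k}$ times this bound. The remaining part has correlation at most $\bar\rho^k$ with any function of another stream on $W_0$. Consequently

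$$|\mathbb E F_i\overline{F_j}-\mathbb E G_i\overline{G_j}|\le C\bar\rho^k+C\beta^{-k}(\sqrt\gamma+e^{-cg}).$$

The first expectation is within $2\gamma$ of $\mathbb E e^{\mathrm i(x_i'[t_i]-x_j'[t_j])}$. The second is within $Ce^{-cg}$ of $c_ic_j\mathbb E e^{\mathrm i(v_i-v_j)}$. By (9), these two Gaussian expectations differ by a constant $\Delta>0$. Thus

$$\Delta\le C\bar\rho^k+C\beta^{-k}(\sqrt\gamma+e^{-cg}).$$

Fix $k$ so that $C\bar\rho^k\le\Delta/3$. Then fix $g_0$ so that $C\beta^{-k}e^{-cg}\le\Delta/3$ for all $g\geq g_0$. We obtain $\gamma\ge cg^{-2qk}$, and Lemma 4 gives $\mathrm{TV}_n\ge1-CL^{1+4qk}/n$. ∎

### D. The Horizon of a False Topology

We can now state the main result.

**Theorem 4.** *Consider a radial system with topology $T$ satisfying Assumption 1. Let $\Psi_\eta$ be a family of radial decoys whose topology crosses $T$. For every sufficiently small fixed $\eta>0$, as $L\to\infty$,*

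$$n^*(L)=e^{\Theta(L)}.$$

*If the sensors must be linear, the horizon is $\Theta(L)$. If at least one sensor must be honest, it is at most $L^{O(1)}$. The two lower bounds hold for every decoy tree, whether or not it crosses $T$.*

*Proof.* For small $\eta$ we have $\operatorname{coh}(\Psi_\eta)\le\delta_0$. Theorem 1(a) with $\varepsilon=\frac12$, and Theorem 1(b), give the lower bounds. Proposition 1 gives (3), which excludes (5). Theorems 2 and 3 then give the upper bounds. ∎

**Remark 2.** Under (3), memory $L_t=o(\log t)$ gives $\mathrm{TV}_\infty=1$. The growth rate in Theorem 1(a) is therefore optimal. For comparison, a channel that drops packets independently and holds its last value also reaches back $\Theta(\log n)$ steps during a typical record of length $n$.

## VI. Example

Let $T$ be the chain $1-2-\dots-7$, with unit white noise and dynamics

$$x_i[t+1]=\tfrac13\sum_{j:\,i-j\in T}x_j[t]+w_i[t].$$

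The matrix $\Phi(1)=(I-B)^{-2}$ has positive entries, so Assumption 1 holds. Let the decoy obey the same equation on the chain $T'=1-4-2-5-3-6-7$, with $1/3$ replaced by a small fixed $\eta$. For $\mathcal A=\{1,2,3\}$ we have $\nu_T(\mathcal A)=1$ and $\nu_{T'}(\mathcal A)=3$, so Theorem 4 applies.

No corruption of the form (5) produces the decoy spectrum. Now take any procedure that, on clean decoy data, almost surely settles on $T'$ and reports no corrupt nodes. On the output of Algorithm 1 it reaches the same conclusion with probability at least $1-\varepsilon$. Yet all seven streams are corrupt, and five of the six reported edges are false.

## VII. Conclusion

Local corruption can replace the topology of a radial system without leaving a reliably detectable trace. For almost every false tree with weak couplings, the time for which this can be sustained is exponential in the memory of the sensors. Both nonlinearity and control of every sensor are needed for this exponential growth.

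Three questions remain open. We have not determined the largest coherence that can be forged. The converse without honest sensors does not cover decoys for which (3) fails. Our sensors also use a common time index, and we do not know whether time-invariant sensors attain the same horizon.

## Appendix: Proof of Lemma 3

The first $m$ sign pairs produce an approximately Gaussian vector. The other $m$ pairs are used to bias the parties' private noises so as to cancel its moment errors, up to a degree proportional to $m$.

In this appendix, constants depend only on $\rho$ and $M$. Put

$$d=Mm,\qquad\theta_k=\min(1,k/m),\qquad\kappa=\frac{\rho^2}{360^2M^3}.$$

The number of multi-indices in $\mathbb N^{2d}$ of degree $k\ge1$ is

$$\binom{2d+k-1}{k}\le(9M/\theta_k)^k. \tag{10}$$

*A norm on generating functions.* For $R(s)=\sum_\alpha r_\alpha s^\alpha/\sqrt{\alpha!}$, define

$$\|R\|^2=\sum_\alpha r_\alpha^2,\qquad\mathcal H[R]=\sum_\alpha r_\alpha\varphi_\alpha.$$

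Write $R_k$ for the homogeneous part of degree $k$. The quantity $\|R_k\|/\sqrt{k!}$ is the Euclidean norm of the symmetric tensor representing $R_k$. Symmetrization is an orthogonal projection, so

$$\frac{\|R_jQ_k\|}{\sqrt{(j+k)!}}\le\frac{\|R_j\|}{\sqrt{j!}}\,\frac{\|Q_k\|}{\sqrt{k!}}. \tag{11}$$

The same description shows that substituting a linear contraction into $R$ does not increase its norm.

Suppose a signed measure $\mu$ with all exponential moments has Laplace transform $e^{s^T\Sigma s/2}R(s)$, where $\Sigma\succeq I$ and $\|R\|<\infty$. Then

$$\|\mu-\mathcal N(0,\Sigma)\|_1\le\|R-1\|. \tag{12}$$

For $\Sigma=I$, uniqueness of Laplace transforms shows that $\mu$ has density $\mathcal H[R]$ with respect to the standard Gaussian measure, and (12) is Cauchy–Schwarz. The general case follows by substituting $\Sigma^{-1/2}s$.

*Step 1: An approximately Gaussian vector.* Define

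$$\pi(q)=1-\big(1-(q/\rho)^{14}\big)^{14}=\sum_jc_jq^j,\qquad\bar\pi(q)=\sum_j|c_j|q^j.$$

On $[-1,1]$ these polynomials satisfy

$$|\pi(q)|+|\bar\pi(q)|\le C|q|^{14},\qquad|\pi(q)-1|\le C|q-\rho|^{14}. \tag{13}$$

For $a=1,\dots,d$, take tensors $J_{a,j}\in(\mathbb R^m)^{\otimes j}$ with independent standard Gaussian entries. For a small $\lambda>0$ and $x,y\in\{\pm1\}^m$, set

$$f_a(x)=\sum_j\sqrt{\frac{\lambda|c_j|}{m^j}}\,\langle J_{a,j},x^{\otimes j}\rangle,\qquad g_a(y)=\sum_j\operatorname{sgn}(c_j)\sqrt{\frac{\lambda|c_j|}{m^j}}\,\langle J_{a,j},y^{\otimes j}\rangle.$$

Call $q=\langle x,y\rangle/m$ the overlap of $x$ and $y$. Averaging over the tensors gives

$$\mathbb E_Jf_a(x)g_a(y)=\lambda\pi(q),\qquad\mathbb E_Jf_a(x)f_a(y)=\mathbb E_Jg_a(x)g_a(y)=\lambda\bar\pi(q).$$

Let $(X,Y)$ be the first $m$ sign pairs and put $Z=(f(X),g(Y))\in\mathbb R^{2d}$. Define

$$\Gamma_0=\lambda\begin{pmatrix}\bar\pi(1)&1\\1&\bar\pi(1)\end{pmatrix},\qquad\Gamma=\Gamma_0\otimes I_d,\qquad R(s)=e^{-s^T\Gamma s/2}\,\mathbb E_{X,Y}e^{s\cdot Z}.$$

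We have $R_0=1$. Also $\Gamma\succeq0$, because $\bar\pi(1)\ge\pi(\rho)=1$.

Let $(\tilde X,\tilde Y)$ be an independent copy of $(X,Y)$. Averaging over $J$ first gives

$$\mathbb E_JR(s)R(t)=\mathbb E\exp\!\Big(\tfrac12(s,t)^T(\mathcal E\otimes I_d)(s,t)\Big). \tag{14}$$

Here $\mathcal E$ is the covariance over $J$ of $(f_1(X),g_1(Y),f_1(\tilde X),g_1(\tilde Y))$, minus $\operatorname{diag}(\Gamma_0,\Gamma_0)$. Its diagonal is zero.

The four sign vectors have six overlaps, two with mean $\rho$ and four with mean zero. Let $\Delta$ be the largest deviation of an overlap from its mean. By (13), every entry of $\mathcal E$ has modulus at most $e_*=C\lambda\Delta^{14}$. Hoeffding's inequality gives $\mathbb P(\Delta>v)\le12e^{-mv^2/2}$, and $\Delta\le2$. Hence

$$\mathbb E\Delta^{14k}\le(C\theta_k^7)^k\qquad(k\ge1). \tag{15}$$

Now $\|R_k\|^2=\sum_{|\alpha|=k}\alpha!\,[s^\alpha t^\alpha]R(s)R(t)$, where brackets extract a coefficient. The coefficients of the exponential in (14) are polynomials in the entries of $\mathcal E$ with nonnegative coefficients. We may therefore bound them by replacing every entry by $e_*$.

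The exponential then becomes a product of $d$ factors of the form $\exp(\frac{e_*}2(s_1+s_2+t_1+t_2)^2)$. The contribution of one factor at degree $j$ is

$$\sum_{\alpha\in\mathbb N^2,\,|\alpha|=j}\frac{(e_*/2)^j}{j!}\,\frac{(2j)!}{\alpha!}=\binom{2j}{j}e_*^j\le(4e_*)^j.$$

Summing over the ways to distribute degree $k$, and using (10) and (15), we get

$$\mathbb E_J\|R_k\|^2\le\binom{d+k-1}{k}\,\mathbb E(4e_*)^k\le(C\lambda\theta_k^6)^k.$$

Choose $\lambda$, independently of $m$, so that $C\lambda\le\kappa^2/2$. Then

$$\mathbb E_J\sum_{k\ge1}\frac{\|R_k\|^2}{(\kappa\theta_k^3)^{2k}}\le1.$$

We can thus fix deterministic tensors for which

$$\|R_k\|\le(\kappa\theta_k^3)^k\qquad\text{for all }k\ge1. \tag{16}$$

*Step 2: The required correction.* Put $K=\lfloor m/(72M)\rfloor$, and let $Q$ be the Taylor polynomial of $1/R$ of degree $K$. For $1\le k\le K$, the part $Q_k$ is a signed sum of $2^{k-1}$ products $R_{k_1}\cdots R_{k_j}$ with $k_1+\dots+k_j=k$. By (11), (16) and $(k/e)^k\le k!\le k^k$, each product has norm at most

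$$k^{k/2}\prod_i\big(\sqrt e\,\kappa\,k_i^{5/2}m^{-3}\big)^{k_i}\le(\sqrt e\,\kappa\theta_k^3)^k.$$

Therefore

$$\|Q_k\|\le(4\kappa\theta_k^3)^k\qquad(k\geq1). \tag{17}$$

Suppose two series have constant term $1$ and satisfy the bound (17). By (11), the part of degree $k$ of their product has norm at most

$$(k+1)2^{k/2}(4\kappa\theta_k^3)^k\le(12\kappa\theta_k^3)^k. \tag{18}$$

Since $RQ-1$ has no terms of degree at most $K$, it follows that

$$\|RQ-1\|\le\sum_{k>K}(12\kappa)^k\le2^{-K}. \tag{19}$$

By (12), it would suffice to add to $Z$ an independent noise with density $\mathcal H[Q]$ relative to the standard Gaussian measure. It remains to generate such a noise locally, up to a small error.

*Step 3: Local generation of the correction.* Split $s=(s',s'')$ and $\alpha=(\alpha',\alpha'')$ between the two parties. Put $Q'=Q(s',0)$ and $Q''=Q(0,s'')$, and write

$$Q-Q'Q''=\sum_\alpha p_\alpha\frac{s^\alpha}{\sqrt{\alpha!}}.$$

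Only indices with $\alpha'\ne0$, $\alpha''\ne0$ and $k=|\alpha|\le2K$ occur. By (17) and (18), $|p_\alpha|\le(16\kappa\theta_k^3)^k$.

For $1\le k\le2K$ we have $\theta_k\le1/(36M)$, so

$$\binom m{2k}\ge(4\theta_k^2)^{-k}\ge(9M/\theta_k)^k.$$

By (10), we can assign to each of these indices $\alpha$ its own subset of $\{1,\dots,m\}$ of size $2|\alpha|$. Let $\chi_\alpha$ be the product of the signs in that subset. On the unused sign pairs $(X^\circ,Y^\circ)$, these functions have mean zero and satisfy

$$\mathbb E\chi_\alpha(X^\circ)\chi_\beta(Y^\circ)=\rho^{2|\alpha|}\mathbf 1_{\alpha=\beta}.$$

With $a_\alpha=\rho^{-|\alpha|}|p_\alpha|^{1/2}$, define two functions on $\mathbb R^d$:

$$A'=\mathcal H[Q']+\sum_\alpha a_\alpha\chi_\alpha(X^\circ)\varphi_{\alpha'},\qquad A''=\mathcal H[Q'']+\sum_\alpha\operatorname{sgn}(p_\alpha)a_\alpha\chi_\alpha(Y^\circ)\varphi_{\alpha''}.$$

Each party knows its own function. Both functions have Gaussian integral $1$ for every value of the signs, and

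$$\mathbb E[A'(w')A''(w'')]=\mathcal H[Q](w',w''). \tag{20}$$

We show that they are almost nonnegative. Let $\Omega=\{w:|w|^2\le4d\}$. By the Chernoff bound, its complement has Gaussian measure at most $e^{-d/2}$. Taking $t=k/(2d)$ in (G2) gives, for $w\in\Omega$ and $|\alpha'|\le k\le m$,

$$\varphi_{\alpha'}(w)^2\le t^{-k}e^{5dt}\le(25M/\theta_k)^k.$$

Each index $\alpha$ of degree $k$ contributes at most one term to $A'-1$. The coefficient of that term has modulus at most $(4\rho^{-1}\sqrt\kappa\,\theta_k^{3/2})^k$. Together with (10), this shows that on $\Omega$

$$|A'-1|\le\sum_{k\ge1}\big(180M^{3/2}\sqrt\kappa/\rho\big)^k=1.$$

The same sum bounds $\|A'-1\|_2$, because $\|\varphi_{\alpha'}\|_2=1$. So $A'\ge0$ on $\Omega$, and by Cauchy–Schwarz the negative part of $A'$ has integral at most $2e^{-d/4}$. The normalized positive part $\hat A'$ is a probability density with $\|\hat A'-A'\|_1\le4e^{-d/4}$. The same holds for $A''$.

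The parties privately draw $W'$ and $W''$ with densities $\hat A'$ and $\hat A''$. The pair $(W',W'')$ is independent of $Z$. By (20), its joint density is within $12e^{-d/4}$ of $\mathcal H[Q]$ in $L^1$.

*Step 4: The output.* The parties output $f(X)+W'$ and $g(Y)+W''$. The convolution of the law of $Z$ with the signed measure of density $\mathcal H[Q]$ has Laplace transform

$$e^{s^T(I+\Gamma)s/2}R(s)Q(s).$$

By (12), (19) and Step 3, the output law is within $2^{-K}+12e^{-d/4}$ of $\mathcal N(0,I+\Gamma)$. This is at most $e^{-cm}$ for large $m$. After division by $\sqrt{1+\lambda\bar\pi(1)}$, this Gaussian law is that of $d=Mm$ independent standard pairs with correlation

$$\delta=\frac{\lambda}{1+\lambda\bar\pi(1)},$$

which does not depend on $m$. ∎
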